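# Large Deviations of the Functional Regression Estimator when the Kernel Vanishes at the Edge of its Support

Claude

*Autonomous unpublished manuscript*

**Abstract** - The known large deviation results for the Nadaraya-Watson estimator on functional data have speed $n\phi(h)$, the mean number of curves in the window. We show that this speed fails for several standard kernels when the data are infinite dimensional, and we find the correct one. For every nonnegative kernel and every design, we determine the logarithm of the deviation probability up to constants, for each $n$ and $h$. For rapidly varying small ball probabilities, kernels vanishing like $(1-u)^\alpha$ and errors with tails of type $\exp(-t^p)$, we obtain exact logarithmic asymptotics for all bandwidths. The speed $n\phi(h)$ survives if and only if $\alpha+1/p\le1$. We also treat the Gaussian kernel and prove a uniform Chernoff-type theorem over infinite dimensional classes.

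## 1. INTRODUCTION

Kernel smoothing is the basic nonparametric tool for predicting a real response from a curve; see Ferraty and Vieu (2006) for its theory and applications. Its performance is governed by small ball probabilities. In infinite dimension, almost all the mass of a small ball typically lies next to its boundary. The way in which the kernel vanishes at the edge of its support, a minor matter in $\mathbb R^d$, then becomes decisive.

Let $(X_i,Y_i)$ be i.i.d. pairs, with $Y_i$ real and $X_i$ in a semi-metric space $(\mathcal E,d)$. For a real function $l$, set $r^l(z)=\mathbb E(l(Y_1)\mid X_1=z)$ and $\varepsilon_i=l(Y_i)-r^l(X_i)$. Fix $x\in\mathcal E$, a kernel $K\ge0$ and a bandwidth $h=h_n$. The estimator and its stochastic error are
$$\hat r_n^l(x)=\frac{\sum_i\Delta_i\,l(Y_i)}{\sum_i\Delta_i},\qquad \hat\varepsilon_n=\frac{\sum_i\Delta_i\varepsilon_i}{\sum_i\Delta_i},\qquad \Delta_i=\Delta_i(x)=K\Big(\frac{d(x,X_i)}h\Big),$$
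with $0/0=0$. Throughout,
$$\phi(u)=\mathbb P(d(x,X_1)\le u),\qquad \Lambda=-\log\phi,\qquad m=n\phi(h).$$

Louani and Ould Maouloud (2011) obtained a large deviation principle (LDP) for $\hat r^l_n(x)$ with speed $m$ when $K$ is supported by $[0,1]$ and $K(1)>0$. Their limiting Laplace transform is the sum of a term involving $K(1)$ and a term involving $\tau_0(u)=\lim_{h\to0}\phi(uh)/\phi(h)$. For Brownian curves, $\tau_0=0$ on $[0,1)$. If also $K(1)=0$, both terms vanish and the formula says nothing about the estimator. Yet $K(1)=0$ for the triangular, quadratic and biweight kernels. It is also forced by the Lipschitz property on the half-line, which the covering argument for their uniform theorem uses.

We ask what the large deviations are in this case. For Brownian curves, the quadratic kernel and $\mathcal N(0,\sigma^2)$ errors, our results give
$$-\log\mathbb P\big(\hat r_n^l(x)-r^l(x)>\lambda\big)\sim\begin{cases}\dfrac32\Big(\dfrac{\lambda m}\sigma\Big)^{2/3}&\text{if }mh^3\to0,\\[2mm] \dfrac{8\lambda}{\pi\sigma}\,mh&\text{if }mh^3\to\infty.\end{cases}\tag{1}$$
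Both speeds are $o(m)$, although the responses have all exponential moments.

In finite dimension the speed is $nh^d$; see Louani (1999) and Mokkadem, Pelletier and Thiam (2008). For functional data, Cherfi (2011) also works at speed $m$, and his limit is zero in the case above. Exponentially small balls are usually handled by requiring $K(1)>0$; see Ferraty, Mas and Vieu (2007) and, recently, Schafgans and Zinde-Walsh (2026). Mas (2012) studied the local exponential behaviour of small ball probabilities that underlies our analysis.

Several ideas come from the theory of sums. Domination by one large term goes back to Nagaev (1969). Klein, Lagnoux and Petit (2020) found regimes with several large terms for truncated semiexponential arrays; theirs is the closest earlier work on this mechanism. Theorem 2.1 is in the spirit of the two-sided bounds of Hitczenko and Montgomery-Smith (2001). Biroli and Mézard (2024) and Zavatone-Veth and Pehlevan (2024) studied the typical behaviour of high dimensional kernel smoothers as random energy models. Theorem 2.3 gives large deviations in a functional version of that situation.

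## 2. RESULTS

Fix $\lambda>0$ and write $P_n(\lambda)=\mathbb P(\hat r_n^l(x)-r^l(x)>\lambda)$. Lower deviations follow by replacing $l$ with $-l$. Each result uses only some of the following hypotheses.

**(H1)** There are $B\ge1$ and a nondecreasing function $Q$ on $[1,\infty)$, with $Q(1)=1$ and $Q(t)/t$ nonincreasing, such that almost surely, for all $t\ge1$,
$$\mathbb P(|\varepsilon_1|>BQ(t)\mid X_1)\le e^{-t},\qquad \mathbb P(\varepsilon_1>\lambda+Q(t)/B\mid X_1)\ge e^{-Bt}.$$

**(H2)** For small $0<u<h$, $\Lambda(u)-\Lambda(h)=\int_u^hD(v)\,dv/v$. The function $D$ is positive, tends to infinity at $0$, and is regularly varying there with index $-\gamma\le0$.

**(H3)** $K$ is continuous and nonincreasing, vanishes on $[1,\infty)$, and $K(u)\sim(1-u)^\alpha$ as $u\uparrow1$, for some $\alpha>0$.

**(H4)** Let $\mu_z$ be the law of $l(Y_1)-r^l(x)$ given $X_1=z$, and $y_z(t)$ its quantile of order $1-e^{-t}$. As $d(x,z)\to0$, $\mu_z$ converges weakly to $\mu_x$ and its second moment stays bounded. There are $b>0$ and $p\in(1,\infty]$ such that $y_z(t)/t^{1/p}\to b$ as $t\to\infty$ and $d(x,z)\to0$. If $p=\infty$, then $\lambda<b$.

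We put $1/q=1-1/p$. We put $b_\lambda=b$ if $p<\infty$ and $b_\lambda=b-\lambda$ if $p=\infty$. When $p=\infty$, every power with exponent $1/p$ is read as $1$.

**Discussion of hypotheses.** Condition (H1) covers bounded errors ($Q=1$), Gaussian errors ($Q=\sqrt t$) and exponential tails ($Q=t$). The function $D(h)=h\phi'(h)/\phi(h)$ is the local dimension of the design at scale $h$, and (H2) implies $\tau_0=0$ on $[0,1)$. The normalization in (H3) does not affect the estimator. Condition (H4) holds with $p=2$ and $b=\sigma\sqrt2$ for $\mathcal N(0,\sigma^2)$ errors and a continuous $r^l$. The case $p=\infty$ is that of responses bounded above. For Gaussian designs, (H2) follows from logarithmic small ball asymptotics alone.

**Proposition 2.1.** *Let $X_1$ be a centered Gaussian vector in a separable Banach space, and let $d$ be the norm distance. Indicate the centre of the balls by a subscript. If $\Lambda_0$ is regularly varying at $0$ with index $-\gamma<0$, then (H2) holds at every $x$ in the Cameron-Martin space $H$. Moreover, $D_x(u)\sim\gamma\Lambda_0(u)$ uniformly on bounded subsets of $H$.*

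Our first result assumes nothing on the kernel or the design. Let
$$w(s)=\inf\{y\ge0:\ n\mathbb P(\Delta_1>y)\le s\}$$
be the typical size of the $s$-th largest weight. Define
$$G(L)=L\sup_{1\le t\le L}\frac{Q(t)}t\,w(Le^{-t}),\qquad R(L)=\int_L^\infty w(s)\,ds,\qquad s_n=\inf\{L\ge1:G(L)\ge R(L)\}.$$
Here $G(L)$ measures what a few exceptional observations can contribute on an event of probability about $e^{-L}$. The quantity $R(L)$ is the weight of the ordinary observations that they must overcome.

**Theorem 2.1.** *Assume (H1). There are $c,C>0$, depending only on $B$ and $\lambda$, such that for every measurable $K\ge0$, every design, and all $n,h$ with $n\mathbb P(\Delta_1>0)\ge1$,*
$$e^{-Cs_n}\le\mathbb P(\hat\varepsilon_n>\lambda)\le2e^{-cs_n}.$$

**Remark 2.1.** If $K$ is supported by $[0,1]$ and some weight is positive, then $\hat r_n^l(x)-r^l(x)$ differs from $\hat\varepsilon_n$ by at most $\sup_{d(x,z)\le h}|r^l(z)-r^l(x)|$.

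The theorem tells us exactly when the classical speed is correct.

**Corollary 2.1.** *Assume (H1). Let $K$ be bounded, positive on $[0,1)$ and zero on $(1,\infty)$, and let $\phi$ be continuous and positive on $(0,\infty)$. Denote by $\bar W_h$ the mean, and by $W_h(t)$ the quantile of order $1-e^{-t}$, of $\Delta_1$ given $\Delta_1>0$. Then $\limsup m^{-1}\log\mathbb P(\hat\varepsilon_n>\lambda)<0$ for every sequence $h\to0$ with $m\to\infty$ if and only if*
$$\limsup_{h\to0}\ \sup_{t\ge1}\ \frac{Q(t)}t\,\frac{W_h(t)}{\bar W_h}<\infty.\tag{2}$$

To state exact asymptotics, we need more notation. Write $D=D(h)$ and set
$$\beta=\alpha+\frac1p,\qquad v_0=\lambda\,\Gamma(1+\alpha),\qquad \psi(u)=\int_u^1v^{-\gamma-1}dv,\qquad k=K\circ\psi^{-1}.$$
The ordinary observations are described by
$$M(\theta)=\int_0^\infty\!\!\int e^{\theta t^\alpha(y-\lambda)}\mu_x(dy)\,e^{-t}dt,\qquad I(v)=\sup_{\theta\ge0}\{1-M(\theta)-\theta v\}.$$
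The exceptional ones are described by
$$g(t)=\max_{0\le\tau\le t}k(\tau)(t-\tau)^{1/p},\qquad J(z)=\inf\Big\{\sum_jt_j:\ \sum_jg(t_j)\ge z\Big\},\qquad H_n(v)=D\,J\Big(\frac{vm}{b_\lambda D^\beta}\Big).$$
The infimum runs over finite families of positive numbers, and $J(0)=0$.

**Theorem 2.2.** *Assume (H2)-(H4), $h\to0$ and $m\to\infty$.*

*(i) If $\beta<1$, then $-\log P_n(\lambda)\sim mI(0)$, and $I(0)>0$.*

*(ii) If $\beta=1$, then $-\log P_n(\lambda)\sim\min_{0\le v\le v_0}\{mI(v)+H_n(v)\}$, which is of order $m$.*

*(iii) If $\beta>1$, then $-\log P_n(\lambda)\sim H_n(v_0)$, which is of order*
$$\nu_n=\max(m^{1/\beta},\,mD^{1-\beta})=o(m).$$

**Corollary 2.2.** *In case (iii), set*
$$c_0=\Big(\frac\alpha\beta\Big)^\alpha(p\beta)^{-1/p},\qquad \kappa=p^{-1/p}q^{-1/q}\sup_{0<u<1}\frac{K(u)}{\psi(u)^{1/q}}.$$
*Then*
$$-\log P_n(\lambda)\sim\begin{cases}\Big(\dfrac{v_0m}{c_0b_\lambda}\Big)^{1/\beta}&\text{if }m/D^\beta\to0,\\[3mm] \dfrac{v_0}{\kappa b_\lambda}\,mD^{1-\beta}&\text{if }m/D^\beta\to\infty.\end{cases}$$

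**Remark 2.2.** Suppose that $p<\infty$ and that $-l$ also satisfies (H4), with the same $b$ and $p$. The exponents above are continuous and strictly increasing in $\lambda$. Hence $\hat r_n^l(x)-r^l(x)$ satisfies an LDP with speed $\nu_n$. Its good rate function is proportional to $|y|^{1/\beta}$ in the first case and to $|y|$ in the second. The lower bound is attained by a single exceptional curve in the first case and by a growing number of them in the second.

**Remark 2.3.** The loss of speed does not come from a smaller effective sample size. By (6) below, $n(\mathbb E\Delta_1)^2/\mathbb E\Delta_1^2\sim m\,\Gamma(1+\alpha)^2/\Gamma(1+2\alpha)$.

The triangular and quadratic kernels with bounded responses fall in the critical case (ii). For a conditional probability, the rate is explicit.

**Corollary 2.3.** *Assume (H2) and (H3), with $\alpha=1$ and $K$ concave on $[0,1]$. Let $l$ be an indicator function, let $r^l$ be continuous at $x$, and let $0<r=r^l(x)<r'<1$. If $h\to0$ and $m\to\infty$, then*
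$$\lim\frac1m\log\mathbb P(\hat r_n^l(x)>r')=-1+\Big(\sqrt{rr'}+\sqrt{(1-r)(1-r')}\Big)^2.$$

For the uniform kernel, the corresponding limit is $-1+e^{-\mathrm{KL}(r'\|r)}$. Thus the Hellinger affinity replaces the Kullback-Leibler divergence. The weights are asymptotically exponential here, as in the Bayesian bootstrap; see Barbe and Bertail (1995) for large deviations of weighted bootstraps.

We turn to the Gaussian kernel. Define $u_n$ by $\phi(u_n)=1/n$.

**Theorem 2.3.** *Let $K(u)=e^{-u^2}$. Assume (H2) with $\gamma>0$, (H4), and $\mathbb Ee^{|l(Y_1)|}<\infty$. Suppose that $u_n^2/(h^2\log n)\to\rho\in(0,\infty)$, and set $a=\min_{t>0}(t^{-\gamma}+\rho t^2)$. Then $\mathbb E\Delta_1=n^{-a+o(1)}$, and the following hold.*

*(i) If $a<1$, then*
$$-\log P_n(\lambda)\sim\frac{\lambda}{\kappa_Gb_\lambda}\,n\,\mathbb E\Delta_1\,\Lambda(h)^{1/q},\qquad \kappa_G=p^{-1/p}q^{-1/q}\sup_{u>0}u^{\gamma/q}e^{-u^2}.$$

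*(ii) If $1<a<1+\gamma/2$, then*
$$-\log P_n(\lambda)\sim\Big[\Big(\frac\rho{a-1}\Big)^{\gamma/2}-1\Big]\log n.$$

In case (ii), the probability decays polynomially, with a positive exponent that does not depend on $\lambda$. For other values of $a$ we have only the bounds of Theorem 2.1.

Finally, we consider the uniform deviation $\|\hat r_n^l-r^l\|_{\mathcal C}=\sup_{x\in\mathcal C}|\hat r_n^l(x)-r^l(x)|$. Let $\mathcal N(\epsilon,\mathcal C,d)$ be the least number of balls of radius $\epsilon$, centred in $\mathcal C$, that cover $\mathcal C$.

**Theorem 2.4.** *In the setting of Proposition 2.1, let $\mathcal C\subset H$ be nonempty with $|\mathcal C|_H=\sup_{x\in\mathcal C}|x|_H<\infty$. Let $r^l$ be uniformly continuous. Let $\varepsilon_1$ be symmetric and independent of $X_1$, with quantiles as in (H4). Let $K$ be Lipschitz and satisfy (H3), with $\beta>1$. Compute $m$, $D$, $\nu_n$ and $H_n$ at the centre $0$. If $h\to0$, $m\to\infty$ and*
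$$\log\mathcal N(\delta hD^{-\alpha},\mathcal C,d)=o(\nu_n)\quad\text{for every }\delta>0,\tag{3}$$
*then*
$$-\log\mathbb P\big(\|\hat r_n^l-r^l\|_{\mathcal C}>\lambda\big)\sim H_n\big(v_0\,e^{-|\mathcal C|_H^2/2}\big).$$

In the examples, $X_1$ is a Brownian motion on $[0,1]$, $d$ is the supremum distance, $x\in H$, and $r^l$ is bounded and uniformly continuous. Then $\Lambda(u)\sim\pi^2/(8u^2)$ (see Li and Shao (2001)), so that $\gamma=2$, $D\sim\pi^2/(4h^2)$ and $\psi(u)=(u^{-2}-1)/2$.

**Example 1** (*Quadratic kernel*). Take $K(u)=(1-u^2)_+/2$ and $\mathcal N(0,\sigma^2)$ errors. Then $\beta=3/2$, $c_0=2/3^{3/2}$ and $\kappa=1/(4\sqrt2)$, and Corollary 2.2 gives (1). For the biweight kernel, even bounded responses give $\beta=2$ and the speed $\max(\sqrt m,mh^2)$.

**Example 2** (*The Strassen ball*). Keep the quadratic kernel and Gaussian errors, and let $\mathcal C$ be the unit ball of $H$. Its entropy at scale $\epsilon$ is of order $1/\epsilon$ (see Kuelbs and Li (1993)). So (3) holds when $mh^4\to\infty$, and then
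$$\lim\frac1{mh}\log\mathbb P\big(\|\hat r_n^l-r^l\|_{\mathcal C}>\lambda\big)=-\frac{8\lambda}{\pi\sigma\sqrt e}.$$

**Example 3** (*Gaussian kernel*). With Gaussian errors, take $h=\pi/(a\sqrt2\log n)$ and $1<a<2$. Then $\rho=a^2/4$ and
$$P_n(\lambda)=n^{-(2-a)^2/(4(a-1))+o(1)}.$$
For $4-2\sqrt2<a<2$, the estimator therefore converges in probability but not almost completely.

## 3. PROOFS

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$ or on the small parameter $\delta$, while $C_\delta$ may depend on $\delta$. The variables $T$ and $T'$ are independent standard exponentials.

**Proof of Proposition 2.1.** We use three classical facts; see Bogachev (1998). Gaussian measures are log-concave, so $\Lambda_x$ is convex. For $x\in H$,
$$e^{-|x|_H^2/2}\phi_0(u)\le\phi_x(u)\le\phi_0(u),\qquad \lim_{u\to0}\frac{\phi_x(u)}{\phi_0(u)}=e^{-|x|_H^2/2}.\tag{4}$$
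By convexity, $D_x(u)=-u\Lambda_x'(u+)$ satisfies
$$\frac{\Lambda_x(u)-\Lambda_x((1+\delta)u)}\delta\le D_x(u)\le\frac{\Lambda_x((1-\delta)u)-\Lambda_x(u)}\delta.$$
By (4), $\Lambda_x-\Lambda_0$ is bounded, uniformly on bounded subsets of $H$. Divide by $\Lambda_0(u)$, let $u\to0$, and then let $\delta\to0$. ∎

**Proof of Theorem 2.1.** With an independent randomization, write $\Delta_i=w(S_i)$, where the $S_i$ are i.i.d. uniform on $(0,n)$. Given $(X_i,S_i)$, the variable $\varepsilon_i$ is centered and satisfies (H1). Thus $|\varepsilon_i-\lambda|$ is conditionally stochastically dominated by $B_1Q(T'\vee1)$, where $B_1=B+\lambda$. Its conditional mean is at most $2B_1$.

The event of interest is $\{\sum_i\Delta_i(\varepsilon_i-\lambda)>0\}$. The function $w$ is positive exactly on $(0,m_0)$, where $m_0=n\mathbb P(\Delta_1>0)$. In particular, $s_n\le m_0$.

*Upper bound.* We may assume that $s_n>2$. Put $L=s_n/2$ and $\omega=R(L)/L$. Since $G(L)<R(L)$,
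$$w(Le^{-t})\le\omega\,t/Q(t)\quad(1\le t\le L),\qquad w\le\omega\ \text{ on }[L/e,\infty).$$
Let $\chi_i=\omega^{-1}\Delta_i(\varepsilon_i-\lambda)\mathbf 1\{S_i\ge Le^{-L}\}$. Then $n\mathbb E\chi_1\le-\lambda L$.

On $\{S_1>L\}$, the variable $|\chi_1|$ is dominated by $B_1(T'\vee1)w(S_1)/\omega$. On this event $w(S_1)/\omega\le1$, and $n\mathbb E[w(S_1)/\omega;S_1>L]=L$.

The event $\{S_1\le L\}$ has probability $L/n$. Given this event, $T=\log(L/S_1)$ is standard exponential. Since $tQ(t')/Q(t)\le t\vee t'$ for $t,t'\ge1$, the variable $|\chi_1|$ is then dominated by $B_1\max(T,T',1)$.

It follows that $n\mathbb E[\chi_1^2e^{|\chi_1|/(2B_1)}]\le CL$. Using $e^y\le1+y+y^2e^{|y|}$ and a small fixed $\theta>0$, we get
$$\mathbb P\Big(\sum_i\chi_i>0\Big)\le\exp(-\theta\lambda L+C\theta^2L)\le e^{-cL}.$$
It remains to add $\mathbb P(\min_iS_i<Le^{-L})\le Le^{-L}\le e^{-L/2}$.

*Lower bound.* Choose $1\le L\le\min(2s_n,m_0)$ with $G(L)\ge R(L)$. Note that $G(L)>0$. Put $A=17BB_1$.

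If $(A+1)L>n$, ask that all the $\varepsilon_i$ exceed $\lambda$ and that some weight be positive. This has probability at least $(1-e^{-1})e^{-Bn}\ge e^{-CL}$.

Otherwise, choose $t\in[1,L]$ with $LQ(t)w(Le^{-t})/t\ge G(L)/2$, and let $N=\lceil AL/t\rceil\le(A+1)L/t\le n$. Consider the event on which:

- there are $N$ indices with $S_i\le Le^{-t}$ and $\varepsilon_i>\lambda+Q(t)/B$;
- all the other indices have $S_i>L$, and their sum of $\Delta_i|\varepsilon_i-\lambda|$ is at most $8B_1R(L)$.

The first group contributes at least $AG(L)/(2B)>8B_1R(L)$, so $\hat\varepsilon_n>\lambda$ on this event. Given that the other indices have $S_i>L$, their sum has mean at most $4B_1R(L)$, because $L\le n/2$. By Markov's inequality, the event has probability at least
$$\frac12\binom nN\Big(\frac{Le^{-(B+1)t}}n\Big)^N\Big(1-\frac Ln\Big)^n\ge\frac12\Big(\frac{e^{-(B+1)t}}{A+1}\Big)^Ne^{-2L}\ge e^{-CL}.\qquad∎$$

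**Proof of Corollary 2.1.** We have $W_h(t)=w(me^{-t})$ and $\int_0^\infty w=m\bar W_h$.

Assume (2), and let $L=me^{-s}$ with $s\ge1$. For $t\ge0$,
$$w(Le^{-t})=W_h(t+s)\le C\bar W_h\,\frac{t+s}{Q(t+s)}.$$
Hence $G(L)$ and $\int_0^Lw$ are both at most $Cm\bar W_h(1+s)e^{-s}$. So $G(L)<R(L)$ whenever $s$ exceeds a fixed constant, and $s_n\ge cm$.

If (2) fails, there are $h_j\to0$ and $t_j\ge1$ with $Q(t_j)W_{h_j}(t_j)/t_j\ge j\bar W_{h_j}$. Take $n_j$ increasing with $n_j\phi(h_j)\ge jt_j$, and put $h=h_j$ for $n_j\le n<n_{j+1}$. Then $m\to\infty$. For $L=m/j\ge t_j$, we have $G(L)\ge m\bar W_h\ge R(L)$. Thus $s_n=o(m)$. In both cases Theorem 2.1 concludes the proof. ∎

**Proof of Theorem 2.2.** Put $V_i=l(Y_i)-r^l(x)-\lambda$, $\zeta_i=D^\alpha\Delta_iV_i$ and $\Sigma=\sum_i\zeta_i$. The window is empty with probability at most $e^{-m}$, so
$$\mathbb P(\Sigma>0)\le P_n(\lambda)\le\mathbb P(\Sigma>0)+e^{-m}.$$
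All the claimed equivalents are eventually at most $m$. It therefore suffices to study $\mathbb P(\Sigma>0)$.

*Step 1: the function $J$.* The function $k$ is continuous, nondecreasing and bounded, and $k(t)\sim t^\alpha$ at $0$. Hence $g(t)\sim c_0t^\beta$ at $0$, and $g(t)\le C\min(t^\beta,t^{1/p})$.

For the rest of this step, let $\beta\ge1$. We have $(q\tau)^{1/q}(p\tau')^{1/p}\le\tau+\tau'$, with equality for $\tau'=q\tau/p$. Therefore $\sup_tg(t)/t=\kappa<\infty$, where $c_0$ and $\kappa$ are as in Corollary 2.2.

The function $J$ is nondecreasing and subadditive, and $J(z)\ge z/\kappa$. Repeating a fixed $t$ for which $g(t)/t$ is close to $\kappa$ shows that $J(z)\sim z/\kappa$ at infinity.

At $0$, a family with one member gives $J(z)\le(1+o(1))(z/c_0)^{1/\beta}$. So only families with $\sum t_j=o(1)$ matter, and these satisfy $\sum g(t_j)\le(c_0+o(1))(\sum t_j)^\beta$. Thus $J(z)\sim(z/c_0)^{1/\beta}$ at $0$.

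Consequently $J(z)\asymp\max(z^{1/\beta},z)$ on $(0,\infty)$, and $H_n(v)\asymp\nu_n$ for fixed $v>0$. By subadditivity,
$$J((1+\delta)z)\le(1+C\delta^{1/\beta})J(z)\qquad(z>0,\ 0<\delta\le1).\tag{5}$$
Moreover, the infimum defining $J(z)$ is attained within a factor $1+\delta$ by a family with at most $C_\delta(1+z)$ members. For small and large $z$, use the families just described. On the remaining compact interval, finitely many families suffice by (5).

*Step 2: the weights.* For $t>0$, define $u_h(t)\in(0,1)$ by $\phi(hu_h(t))=\phi(h)e^{-t}$. Given $d(x,X_1)\le h$, we may write $d(x,X_1)=hu_h(T)$. We claim that
$$\sup_{t>0}\Big|\frac{K(u_h(t))}{k(t/D)}-1\Big|\longrightarrow0.\tag{6}$$
Fix $u_0\in(0,1)$. By (H2),
$$\frac tD=\int_{u_h(t)}^1\frac{D(hv)}{D(h)}\frac{dv}v.$$
The ratio $D(hv)/D(h)$ tends to $v^{-\gamma}$ uniformly on $[u_0,1]$ (Bingham, Goldie and Teugels (1987), Theorem 1.5.2). So $t/D\sim\psi(u_h(t))$, uniformly over those $t$ with $u_h(t)\ge u_0$. Since $K=k\circ\psi$ and $y\mapsto\log k(e^y)$ is uniformly continuous on $\mathbb R$, the claim holds for these $t$. For the other $t$, monotonicity places both $K(u_h(t))$ and $k(t/D)$ between $(1-o(1))K(u_0)$ and $K(0)$. Letting $u_0\to0$ proves (6).

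*Step 3: one observation.* We may assume that $V_i=y_{X_i}(T_i')-\lambda$, with $T_i'$ standard exponential and independent of $X_i$. Let $\xi$ have the law of $\zeta_1$ given $d(x,X_1)\le h$. By (6) and (H4), $\xi$ converges in law to $\xi_\infty=T^\alpha(\varepsilon-\lambda)$, where $\varepsilon$ has law $\mu_x$ and is independent of $T$. Also $\mathbb E\xi^2\le C$, and hence $\mathbb E\xi\to-v_0$. Note that $M(\theta)=\mathbb Ee^{\theta\xi_\infty}$ and $\mathbb P(\xi_\infty>0)>0$.

By (H4) and the monotonicity of $y_z$, for $z$ near $x$ and all $t\ge0$,
$$y_z(t)-\lambda\le(1+\tfrac\delta2)b_\lambda(t+C_\delta)^{1/p},\qquad y_z(t+C_\delta)-\lambda\ge(1-\tfrac\delta2)b_\lambda t^{1/p}.\tag{7}$$
Set $Z=T+T'+C_\delta$. For large $n$, (6) and (7) give
$$\xi\le(1+\delta)b_\lambda D^\beta g(Z/D)\le CZ^\beta.\tag{8}$$
They also give
$$\mathbb P\big(\xi\ge(1-\delta)b_\lambda D^\beta g(t)\big)\ge e^{-Dt-C_\delta}\qquad(t>0).\tag{9}$$
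For (9), take $\tau$ attaining the maximum in $g(t)$, and require $T\ge D\tau$ and $T'\ge D(t-\tau)+C_\delta$.

If $\beta\le1$, then (8) and Fatou's lemma show that $M(\theta)$ is finite for small $\theta>0$. Since $M'(0+)=-v_0<0$, we get $I(0)>0$. Also $I(v_0)=0$ by Jensen's inequality. The function $I$ is convex, lower semicontinuous and bounded by $1$ on $[0,\infty)$, so it is continuous there.

*Step 4: two lower bounds.* First let $0\le v\le v_0$, and let $n''\le n$ with $n''\sim n$. We show that
$$\liminf\frac1m\log\mathbb P\Big(\sum_{i\le n''}\zeta_i>-vm\Big)\ge-I(v).\tag{10}$$
Fix an integer $j$, and cut the indices into blocks of size $\lceil j/\phi(h)\rceil$. The number of complete blocks is at most $m/j$ and is equivalent to $m/j$. With probability bounded below, the incomplete block has no curve in the window.

The sum over a complete block converges in law to $\Pi_1+\dots+\Pi_j$. Here the $\Pi_i$ are i.i.d. compound Poisson variables with $\log\mathbb Ee^{\theta\Pi_1}=M(\theta)-1$. Requiring each block sum to exceed $-vj$ shows that the left side of (10) is at least
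$$j^{-1}\log\mathbb P(\Pi_1+\dots+\Pi_j>-vj).$$
Cramér's lower bound on $\mathbb R$ needs no exponential moment (Dembo and Zeitouni (1998), Theorem 2.2.3). The variable $\Pi_1$ has mean $-v_0$ and is unbounded above. Its Cramér transform is therefore finite and continuous on $[-v_0,\infty)$, and equals $I(v)$ at $-v$. Letting $j\to\infty$ gives (10).

Next let $\beta\ge1$, $v>0$ and $\eta>0$. We show that there is $n'=o(n)$ such that, for large $n$,
$$\mathbb P\Big(\sum_{i\le n'}\zeta_i\ge vm\Big)\ge e^{-(1+\eta)H_n(v)}.\tag{11}$$
Put $z_n=vm/((1-\delta)b_\lambda D^\beta)$. By Step 1, there are $t_1,\dots,t_N$ with
$$\sum_jg(t_j)\ge z_n,\qquad \sum_jt_j\le(1+\delta)J(z_n),\qquad N\le C_\delta(1+z_n).$$
Since $z_n=O(\nu_n/D)$, we have $N=o(\nu_n)$, and hence $N=o(m)$. Take $N$ blocks of $\lceil1/\phi(h)\rceil$ indices; together they use $o(n)$ indices. Each block has exactly one curve in the window with probability at least $1/3$. Apply (9) with $t=t_j$ to that curve in the $j$-th block. The probability in (11) is then at least
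$$\exp\{-(1+\delta)DJ(z_n)-C_\delta N\}.$$
For small $\delta$, (5) gives (11).

*Step 5: splitting the sum.* Let $\beta\ge1$. Attach the variable $Z_i$ of Step 3 to each observation in the window, and put $Z_i=0$ for the others. For $A>0$, set
$$\Sigma'=\sum_i\zeta_i\mathbf 1\{Z_i\le A\},\qquad \Sigma''=\Sigma-\Sigma',\qquad U=\sum_iZ_i\mathbf 1\{Z_i>A\}.$$
By (8) and the definition of $J$,
$$\Sigma''\ge vm\quad\Longrightarrow\quad U\ge H_n\big(v/(1+\delta)\big).\tag{12}$$
The law of $Z$ does not depend on $n$, and
$$\mathbb E[e^{(1-\delta)Z};Z>A]\le C_\delta e^{-\delta A/2}.\tag{13}$$

*Step 6: the case $\beta<1$.* By (8), $e^{\theta\xi}$ is uniformly integrable for every $\theta\ge0$. Hence
$$\mathbb P(\Sigma>0)\le\mathbb Ee^{\theta\Sigma}\le\exp\{m(\mathbb Ee^{\theta\xi}-1)\}=\exp\{m(M(\theta)-1+o(1))\}.$$
Optimize over $\theta$. The matching lower bound is (10) with $v=0$.

*Step 7: the case $\beta=1$.* Now $J(z)\asymp z$. So $H_n(v)\asymp vm$ uniformly in $v$, and subadditivity shows that the functions $H_n/m$ are uniformly Lipschitz. As $I$ is continuous and $I(0)>0$, the minimum in (ii) is of order $m$. It may be computed on a fixed finite grid of $[0,v_0]$, up to an arbitrarily small multiple of $m$.

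For each grid point $v$, apply (10) and (11) to disjoint sets of indices. This gives the lower bound on $\mathbb P(\Sigma>0)$.

For the upper bound, fix $A$ so that the left side of (13) is at most $\delta$. By (8), for each $\theta\ge0$,
$$\limsup\mathbb E[e^{\theta\xi};Z\le A]\le\lim\mathbb Ee^{\theta\min(\xi,CA)}\le M(\theta).$$
Therefore
$$\mathbb Ee^{\theta\Sigma'+(1-\delta)U}\le\exp\{m(M(\theta)-1+\delta+o(1))\}.$$
Choosing $\theta$ nearly optimal in $I(v)$, we obtain for each fixed $v\ge0$, all large $n$ and all $u\ge0$,
$$\mathbb P(\Sigma'\ge-vm,\ U\ge u)\le\exp\{-m(I(v)-2\delta)-(1-\delta)u\},\qquad \mathbb P(U\ge u)\le e^{\delta m-(1-\delta)u}.$$
Take a grid of mesh $\eta$. By (12), the event $\Sigma>0$ implies one of the following:

- $U\ge H_n(v_0/(1+\delta))$;
- for some grid point $v<v_0$, both $\Sigma'\ge-(v+\eta)m$ and $U\ge H_n(v/(1+\delta))$.

Sum these finitely many probabilities, recall that $I(v_0)=0$, and let $\delta,\eta\to0$.

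*Step 8: the case $\beta>1$.* We prove, for every fixed $0\le v<v_0$, the slightly stronger upper bound
$$\log\mathbb P(\Sigma\ge-vm)\le-(1+o(1))H_n(v_0-v).\tag{14}$$
Take $A=(m/\nu_n)^{1/(2\beta)}$, which tends to infinity. The terms of $\Sigma'$ are bounded above by $CA^\beta$, their second moments add up to $O(m)$, and $\mathbb E\Sigma'=-(v_0+o(1))m$. The one-sided Bernstein inequality gives
$$\mathbb P\big(\Sigma'>-(v_0-\delta)m\big)\le\exp\{-m/(C_\delta A^\beta)\}=\exp\{-\sqrt{m\nu_n}/C_\delta\}.$$
This is negligible at speed $\nu_n$. By (13),
$$\log\mathbb Ee^{(1-\delta)U}\le C_\delta\,m\,e^{-\delta A/2}=C_\delta\,\nu_nA^{2\beta}e^{-\delta A/2}=o(\nu_n).$$
So (12) yields
$$\log\mathbb P\big(\Sigma''\ge(v_0-v-\delta)m\big)\le-(1-\delta)H_n\Big(\frac{v_0-v-\delta}{1+\delta}\Big)+o(\nu_n).$$
Letting $\delta\to0$ and using (5) proves (14).

For the lower bound, apply (11) with $v=v_0+\delta$. By Chebyshev's inequality, the remaining $n-n'$ terms have a sum exceeding $-(v_0+\delta)m$ with probability tending to one. We conclude again by (5). ∎

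**Proof of Corollary 2.2.** Insert in Theorem 2.2(iii) the equivalents of $J$ at $0$ and at infinity found in Step 1. ∎

**Proof of Corollary 2.3.** Take $\lambda=r'-r$. Then (H4) holds with $p=\infty$ and $b_\lambda=1-r'$. By concavity, $K(u)\le1-u\le\psi(u)$. Hence $g(t)\le t$ and $H_n(v)\ge vm/b_\lambda$. Next,
$$M(\theta)=\frac r{a_1}+\frac{1-r}{a_2},\qquad a_1=1-\theta(1-r'),\quad a_2=1+\theta r',$$
for $0\le\theta<1/b_\lambda$, and $M$ is infinite for $\theta\ge1/b_\lambda$. Thus $I(0)\le I(v)+v/b_\lambda$, and the minimum in Theorem 2.2(ii) equals $mI(0)$.

Since $r'a_1+(1-r')a_2=1$, the Cauchy-Schwarz inequality gives
$$M(\theta)\ge\Big(\sqrt{rr'}+\sqrt{(1-r)(1-r')}\Big)^2.$$
Equality holds when $(a_1/a_2)^2=r(1-r')/(r'(1-r))$. This number lies in $(0,1)$, so equality holds for some admissible $\theta$. ∎

**Proof of Theorem 2.3.** Write $d_1=d(x,X_1)$ and $\omega_n=\mathbb E\Delta_1$, and keep the notation $V_i$. Then $P_n(\lambda)=\mathbb P(\sum_i\Delta_iV_i>0)$.

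By (H2), $\Lambda$ is regularly varying with index $-\gamma$, so $\phi(tu_n)=n^{-t^{-\gamma}+o(1)}$. The weight at distance $tu_n$ is $n^{-\rho t^2+o(1)}$. Cutting the range of $d_1/u_n$ into finitely many short intervals and two tails gives, for $0<t\le\infty$,
$$\mathbb E[\Delta_1;d_1\le tu_n]=n^{-\min_{s\le t}(s^{-\gamma}+\rho s^2)+o(1)}.\tag{15}$$
In particular, $\omega_n=n^{-a+o(1)}$. The unique minimizer $t_*$ in the definition of $a$ satisfies $a=(1+\gamma/2)t_*^{-\gamma}$.

Outside any fixed ball around $x$, the weights are $o(\omega_n)$, because $h^2\log n\to0$. Inside a small ball, (H4) and (7) control the conditional moments of $V_1$. Together with $\mathbb Ee^{|l(Y_1)|}<\infty$, this gives
$$\mathbb E\Delta_1V_1\sim-\lambda\omega_n,\qquad \mathbb E\big[\Delta_1(1+V_1^2)e^{V_1^+/2}\big]=O(\omega_n).\tag{16}$$
Suppose that radii $d_n^*$ and numbers $\theta_n>0$ satisfy $\theta_nK(d_n^*/h)\to0$ and $\mathbb E[\Delta_1;d_1\le d_n^*]=o(\omega_n)$. Then (16) and $|e^y-1-y|\le y^2e^{y^+}$ imply
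$$\mathbb E[e^{\theta_n\Delta_1V_1}-1;\ d_1>d_n^*]=-(\lambda+o(1))\theta_n\omega_n.\tag{17}$$

*Part (i).* Take $\theta_n=(1-3\delta)\Lambda(h)^{1/q}/(\kappa_Gb_\lambda)$ and $d_n^*=h(\log n)^{1/4}$. We use Potter's bounds (Bingham, Goldie and Teugels (1987), Theorem 1.5.6): for every $\eta>0$, when $h$ and $uh$ are small,
$$\Lambda(h)/\Lambda(uh)\le(1+\eta)\max(u^{\gamma+\eta},u^{\gamma-\eta}).$$
They show that $\Lambda(h)$ is at most a power of $\log n$. Since $d_n^*/u_n\to0$, we also have $\Lambda(d_n^*)/\log n\to\infty$. Thus (17) applies.

On $\{d_1\le d_n^*\}$, we may write $\Lambda(d_1)=T$. Potter's bounds give, uniformly on this event,
$$\Delta_1\le(1+o(1))\,\kappa_G\,p^{1/p}\big(qT/\Lambda(h)\big)^{1/q}.$$
By (7) and the inequality $(qT)^{1/q}(p\tau')^{1/p}\le T+\tau'$, it follows that $\theta_n\Delta_1V_1\le(1-\delta)(T+T'+C_\delta)$. Hence
$$\mathbb E[e^{\theta_n\Delta_1V_1};d_1\le d_n^*]\le C_\delta e^{-\delta\Lambda(d_n^*)}=o(1/n).$$
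Chernoff's inequality now gives $\log P_n(\lambda)\le-(\lambda+o(1))\theta_nn\omega_n$. Let $\delta\to0$.

For the lower bound, let $u$ attain the supremum in $\kappa_G$, and put $\tau=u^{-\gamma}\Lambda(h)$. The event $\{d_1\le uh,\ T'\ge q\tau/p+C_\delta\}$ has probability $e^{-(1+o(1))q\tau}$. On it, (7) gives
$$\Delta_1V_1\ge(1-\delta)b_\lambda e^{-u^2}(q\tau/p)^{1/p}=(1-\delta)b_\lambda\kappa_G\Lambda(h)^{-1/q}\,q\tau.$$
Impose this event on the first $N$ observations, where $N$ is the least integer for which these lower bounds add up to at least $(1+\delta)\lambda n\omega_n$. Then $N=n^{1-a+o(1)}$, so $N\to\infty$ and $N=o(n)$. By (16) and Chebyshev's inequality, the other terms have a sum exceeding $-(1+\delta)\lambda n\omega_n$ with probability tending to one. Thus
$$\log P_n(\lambda)\ge-(1+o(1))Nq\tau=-(1+o(1))\,\frac{1+\delta}{1-\delta}\,\frac{\lambda n\omega_n\Lambda(h)^{1/q}}{\kappa_Gb_\lambda}.$$
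Let $\delta\to0$.

*Part (ii).* Here $t_*>1$, so $a<1+\rho$. Hence $t_0=\sqrt{(a-1)/\rho}$ lies in $(0,1)$.

Let $t<t_0$. Ask that exactly one curve lie within distance $tu_n$ of $x$, that its $V_i$ exceed a small constant $c>0$, and that the other curves satisfy $\sum\Delta_i|V_i|\le Cn\omega_n$. By (7), (16) and Markov's inequality, this has probability $n^{1-t^{-\gamma}+o(1)}$. The weight of the distinguished curve is at least $n^{-\rho t^2+o(1)}$, which is much larger than $n\omega_n$. So the deviation occurs on this event.

Now let $t_0<t<1$. Some curve lies within $d_n^*=tu_n$ of $x$ with probability at most $n^{1-t^{-\gamma}+o(1)}$. By (15), the estimate (17) applies with $\theta_n=(K(d_n^*/h)\log n)^{-1}$. Therefore
$$P_n(\lambda)\le n^{1-t^{-\gamma}+o(1)}+\exp\{-n^{\rho t^2+1-a+o(1)}\}.$$
The second term is negligible, since $\rho t^2+1-a>0$. Letting $t\to t_0$ from both sides completes the proof. ∎

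**Proof of Theorem 2.4.** For the lower bound, apply Theorem 2.2(iii) at a fixed $x\in\mathcal C$. By (4), (5) and Proposition 2.1, the resulting exponent is equivalent to $H_n(v_0e^{-|x|_H^2/2})$. Then let $|x|_H\to|\mathcal C|_H$.

For the upper bound, put $\lambda'=\lambda-\delta$ and $\Sigma(x)=D^\alpha\sum_i\Delta_i(x)(\varepsilon_i-\lambda')$. By uniform continuity, for large $n$, a positive deviation larger than $\lambda$ at $x$ implies $\Sigma(x)\ge0$. An empty window at $x$ also implies $\Sigma(x)\ge0$. The errors are symmetric, so it suffices to bound the probability that $\Sigma(x)\ge0$ for some $x\in\mathcal C$.

Cover $\mathcal C$ by balls of radius $\delta hD^{-\alpha}$ with centres $x_j\in\mathcal C$. As $K$ is Lipschitz, $\alpha\ge1$, so this radius is at most $h/D$. For $x$ in the $j$-th ball,
$$|\Sigma(x)-\Sigma(x_j)|\le C\delta\,\Xi_j,\qquad \Xi_j=\sum_i|\varepsilon_i-\lambda'|\,\mathbf 1\{d(x_j,X_i)\le h+h/D\}.$$
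By (4) and the convexity of $\Lambda_0$, we have $n\phi_{x_j}(h+h/D)\le em$. Since $\mathbb Ee^{|\varepsilon_1|}<\infty$, Chernoff's inequality gives $\mathbb P(\Xi_j>Cm)\le e^{-m}$ for a suitable $C$.

By Proposition 2.1, (6) holds uniformly over the centres in $\mathcal C$, with the common value $D=D_0(h)$. The law of $\varepsilon_1$ does not depend on the centre. Hence the proof of (14) applies uniformly to the sums $\Sigma(x_j)$, with $\lambda'$ in place of $\lambda$ and $n\phi_{x_j}(h)$ in place of $m$. By (4), $n\phi_{x_j}(h)\ge e^{-|\mathcal C|_H^2/2}m$. Using (5), we obtain
$$\max_j\log\mathbb P\big(\Sigma(x_j)\ge-C\delta m\big)\le-\big(1-C\delta^{1/\beta}+o(1)\big)H_n\big(v_0e^{-|\mathcal C|_H^2/2}\big).$$
By (3), the union bound over $j$ adds only $o(\nu_n)$ to the logarithm. Letting $\delta\to0$ completes the proof. ∎
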